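# When the Example Backfires: How a Visible Leader Can Undermine Coordination in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader who moves first and shares her followers' goal is usually thought to help them coordinate. We test this view in the game of Kyriazis and Lou (2023) with $n$ followers, keeping its payoffs and timing but allowing arbitrary finite signals. With simultaneous moves, full effort is known to survive small ex ante amounts of incomplete information at every state above $1/2$. We show that with a visible leader it survives above an explicit threshold $\tau_n$, which tends to $0.5698\ldots$, the real root of $\tau^3=(1-\tau)^2$. For $n\ge15$ this threshold is exact. At every state in $(0,\tau_n)$ we then construct arbitrarily small perturbations under which the leader almost never exerts effort in any Bayes–Nash equilibrium. If the state is also at least $(n+1)/(2n)$, hiding her action makes full effort the only rationalizable play with probability close to one. Visibility destroys robustness at some state above $1/2$ if and only if $n\ge7$. For $n\le14$ we obtain only upper and lower bounds on the threshold.

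## 1 Introduction

When a team must coordinate on a risky project, it seems useful to let one member commit in public. Her effort raises everyone else's return, and her willingness to exert it suggests that the project is sound. This paper asks how much of that benefit can be guaranteed without knowing how information is distributed in the team.

Kyriazis and Lou (2023) study a leader and $n$ followers who each choose whether to work. Full effort is efficient whenever the state $\theta$ is positive. For an informed leader and Gaussian signals, they report that the leader can rationalizably shirk up to a bound that tends to $(n-1)/(2n)$ as the noise vanishes. This failure is limited in two ways. First, an efficient equilibrium exists alongside it (their Appendix B). Second, the bound lies below $1/2$, the threshold of the simultaneous-move game. For their Gaussian extension with a noisy leader, they remark that her presence always helps (their Section 4.3.2).

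We show that neither limit holds for general information, and we determine how far the failure can extend in teams with at least fifteen followers. Call full effort *robust* at a state $t$ if every information structure that is close, ex ante, to common knowledge of $\theta=t$ has an equilibrium in which everyone works with probability close to one. We prove three things.

- Full effort is robust above an explicit number $\tau_n$, for every $n\ge2$.
- For $n\ge15$ it is not robust below $\tau_n$. There are nearby information structures in which the leader almost never works in *any* equilibrium, so no refinement restores efficiency.
- The failure reaches states above $1/2$ exactly when $n\ge7$.

For example, take $100$ followers and $t=0.55$. There is an information structure with $\theta=0.55$ with probability at least $0.999$ that has the following property. If the leader's action is hidden, iterated dominance forces all $101$ players to work with probability at least $0.999$. If her action is visible, she works with probability at most $0.001$ in every equilibrium.

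The cause is selection. A follower who sees the leader work disregards the contingencies in which she would have shirked, and these may be the ones in which working would have paid. The upper bound measures the most damage such selection can do. The construction shows that equilibrium play can be forced to do that damage.

### 1.1 Related Literature

The game and the question come from Kyriazis and Lou (2023). In global games (Carlsson and van Damme, 1993), Corsetti et al. (2004) study how a visible large trader encourages small ones, and Dasgupta (2007) shows that an option to delay can reduce coordination failure. Angeletos, Hellwig and Pavan (2006) show that signaling by a policymaker creates multiple equilibria. In our setting all players want the same outcome, and signaling removes every nearly efficient equilibrium.

Our notion of robustness adapts that of Kajii and Morris (1997). We perturb only the state and the signals, and we do not require players to be exactly certain of their payoffs. The simultaneous-move benchmark belongs to the theory of potentials in Ui (2001), Morris and Ui (2005) and Oyama and Takahashi (2020). Takahashi and Tercieux (2020) obtain robust outcomes in generic sequential games under a different notion of closeness, almost common certainty of payoffs. A recent preprint (arXiv:2612.40977) shows that a unique potential maximizer need not be robust. Our game is a supermodular potential game when moves are simultaneous, and robustness is lost through observability alone.

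We borrow three techniques. Summing incentives along an order of contagion is the method of Oyama and Takahashi (2020) and Morris, Oyama and Takahashi (2024). Chains of types who are unsure of their rank go back to Rubinstein (1989), and are developed in those two papers and in Halac, Lipnowski and Rappoport (2021). Auxiliary players who perform comparisons appear in Daskalakis, Goldberg and Papadimitriou (2009). What we add is the accounting that yields $\tau_n$, and a construction that attains it although a follower's incentive is not monotone in the leader's strategy.

### 1.2 Organization of the Paper

Section 2 describes the game, and Section 3 states and explains the bounds. Section 4 extends the example to a uniformly distributed state. Section 5 concludes. Appendix A contains the proofs.

## 2 The Model

There are a leader (she) and $n\ge2$ followers (he). Each player either *works* or *shirks*. Shirking pays zero. Working pays
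$$
\theta-\frac mn,
$$
where $m$ is the number of other players who shirk. These are the payoffs of Kyriazis and Lou (2023).

An *information structure* is a common prior over a bounded state $\theta$ and one private signal, or *type*, for each player. Each signal takes finitely many values, and signals may be correlated.

In the *visible game*, the leader moves first, and the followers move simultaneously after seeing her action. In the *hidden game*, they do not see it. Unless stated otherwise, *equilibrium* means Bayes–Nash equilibrium, possibly mixed.

**Definition 1.** Full effort is *robust at* $t\in(0,1)$ in one of these games if, for every $\eta>0$, there is $\varepsilon>0$ with the following property. Every information structure with $\mathbb E|\theta-t|\le\varepsilon$ has an equilibrium in which all players work with probability at least $1-\eta$.

## 3 Analysis and Main Results

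### 3.1 The Threshold

Suppose that the state is $t$, the leader works, and the followers abandon her one at a time. The follower in *position* $r\in\{0,\dots,n-1\}$ leaves after $r$ others and gives up $t-r/n$. Early leavers lose and late leavers gain. The total loss, total gain and net loss are
$$
A=\sum_{r=0}^{n-1}\Big(t-\frac rn\Big)^+,\qquad
B=\sum_{r=0}^{n-1}\Big(\frac rn-t\Big)^+,\qquad
G=A-B=nt-\frac{n-1}2 .
$$
The function $tA-B$ is continuous and strictly increasing in $t$. It is negative at $(n-1)/(2n)$ and positive at $(n-1)/n$. Let $\tau_n$ be the unique solution of
$$
tA=B. \tag{1}
$$

The construction needs one more quantity. Let $(n-1)/(2n)<t<(n-1)/n$, so that $0<G<A$. The partial sums $\sum_{r<i}(t-r/n)$ increase strictly from $0$ to $A$ as $i$ runs from $0$ to $\lceil nt\rceil$. Hence there is a unique distribution for a random integer $R\le\lceil nt\rceil$, supported on at most two consecutive values, such that $\mathbb E\sum_{r<R}(t-r/n)=G$. Write $\rho=\mathbb ER$ and $\beta_r=\Pr(R>r)$. Then
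$$
\sum_r\beta_r\Big(t-\frac rn\Big)=G,\qquad
\sum_r(1-\beta_r)\Big(t-\frac rn\Big)=0,\qquad
\beta_r=0\ \text{ for } r\ge nt. \tag{2}
$$
Our construction works whenever
$$
\frac{tG}{B}<\min\Big\{1-t,\ t\Big(1-\frac\rho n\Big)\Big\}. \tag{3}
$$
The comparison with $1-t$ is equivalent to $t<\tau_n$. The other comparison does not bind in large teams.

**Lemma 1.** Let $\tau_\infty=0.5698\ldots$ be the real root of $\tau^3=(1-\tau)^2$.

(a) $\tau_n<\tau_\infty$ and $\tau_n\to\tau_\infty$. Moreover, $\tau_n>1/2$ if and only if $n\ge7$.

(b) If $n\ge7$, then (3) holds for all $t$ near $1/2$.

(c) If $n\ge15$, then $\tau_n>0.542>(n+1)/(2n)$, and (3) holds for all $t\in\big((n-1)/(2n),\tau_n\big)$.

### 3.2 Main Results

The first result limits the damage that any information structure can do. Part (b) is the known benchmark, included for comparison.

**Proposition 1.** Fix any information structure and $t\in(0,1)$.

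(a) If $t>\tau_n$, the visible game has a sequential equilibrium in which
$$
\Pr(\text{someone shirks})\le\frac{2n^2}{tA-B}\,\mathbb E(t-\theta)^+ .
$$

(b) If $t>1/2$, the hidden game has an equilibrium in which this probability is at most $\dfrac{n+1}{t-1/2}\,\mathbb E(t-\theta)^+$.

The main result is the lower bound. It produces both failures that Kyriazis and Lou describe: the leader may be abandoned, or she may be deterred.

**Proposition 2.** Let $t\in\big((n-1)/(2n),\tau_n\big)$ satisfy (3), and let $g$ lie strictly between the two sides of (3). For every $\varepsilon>0$ there are two information structures, symmetric across followers, with $\theta\in\{-2,t,2\}$ and $\Pr(\theta\ne t)\le\varepsilon$, such that the following hold in the visible game.

(a) Under the first, in every equilibrium, the leader works with probability at least $1-\varepsilon$. With probability at least $g-\varepsilon$, she works and no follower does.

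(b) Under the second, in every equilibrium, the leader works with probability at most $\varepsilon$.

A structure as in (b) also exists for every $t\in\big(0,(n-1)/(2n)\big]$.

At high enough states, the failure is due entirely to visibility.

**Proposition 3.** If, in addition, $t\ge(n+1)/(2n)$, both structures can be chosen so that the following holds in the hidden game. In every strategy profile that survives iterated deletion of strictly dominated actions, type by type, all players work with probability at least $1-\varepsilon$.

Lemma 1 and Propositions 1 and 2 give the following conclusion.

**Corollary 1.** Consider the visible game.

(a) For $n\ge15$, full effort is robust at every $t\in(\tau_n,1)$ and at no $t\in(0,\tau_n)$.

(b) Full effort fails to be robust at some $t>1/2$ if and only if $n\ge7$.

In the hidden game, full effort is robust at every $t>1/2$ for every $n$.

The table gives rounded values.

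| $n$ | $(n-1)/(2n)$ | Not robust below | Robust above ($\tau_n$) |
|---|---|---|---|
| 2 | 0.250 | 0.320 | 0.366 |
| 6 | 0.417 | 0.491 | 0.500 |
| 7 | 0.429 | 0.505 | 0.512 |
| 15 | 0.467 | 0.542 | 0.542 |
| 100 | 0.495 | 0.566 | 0.566 |
| $\infty$ | 0.500 | 0.570 | 0.570 |

### 3.3 Why Does Visibility Hurt?

If the leader always works, shirking can spread among followers who are unsure of their position only when $B\ge A$. This gives the threshold $(n-1)/(2n)$.

Now consider a leader type who responds to the contagion. Once a fraction $t$ of her possible teams has unraveled, she shirks. Followers who see effort then disregard her remaining teams, so the early positions in those teams unravel at no cost. If she works again when the late positions are reached, the gain $B$ is collected in all her teams, while the loss $A$ was paid in only a fraction $t$ of them. This gives equation (1).

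The difficulty is that an equilibrium has one fixed strategy for the leader. We therefore arrange that, in any equilibrium in which the contagion stops somewhere, the leader types near the stopping point behave in the pattern just described. The contagion then cannot stop there.

This requires a leader type to become *more* willing to work when certain followers shirk. Signaling makes that possible, because effort by a rare leader type can be bad news for a follower. We use such types to send small incentives to a long chain of followers, balanced by (2) so that it tips in either direction. The chain then moves a much more likely leader type. The second term in the minimum in (3) measures how strongly it can do so.

### 3.4 Discussion

Our information structures are designed worst cases. They do not contradict the remark of Kyriazis and Lou about Gaussian signals. They show that it cannot be extended to arbitrary signals.

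Some uncertainty on the leader's part is essential. If she knows $\theta$, it is an equilibrium for her to work exactly when $\theta>0$ and for the followers to imitate her. Proposition 2 shows that an arbitrarily small ex ante departure from this case can remove every nearly efficient equilibrium.

Proposition 2(b) makes no claim about what followers do after the leader shirks. Part (a) is the result that gives a loss of follower effort on the equilibrium path.

## 4 Extension: A Uniformly Distributed State

The example does not depend on the prior having an atom. It can be run at all states at once, with accurately informed players.

**Proposition 4.** Let $n\ge15$, let $\theta$ be uniform on $[-3,3]$, and let $\varepsilon>0$. There is an information structure such that:

(a) all signals include a common estimate $s$ with $\mathbb E|\theta-s|\le\varepsilon$;

(b) in every equilibrium of the visible game, $\Pr(\theta<\tau_n\text{ and the leader works})\le\varepsilon$;

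(c) in every profile surviving iterated strict dominance in the hidden game,
$$
\Pr\Big(\frac{n+1}{2n}<\theta<\tau_n\text{ and someone shirks}\Big)\le\varepsilon .
$$

The number $\tau_n$ in (b) cannot be raised. Fix $t\in(\tau_n,1)$ and any structure satisfying (a), and apply Proposition 1(a) conditionally on each value $s\ge t$. This gives an equilibrium with $\Pr(s\ge t\text{ and someone shirks})=O(\varepsilon)$.

## 5 Conclusion

With at most five followers, a visible leader makes full effort robust at some states below the simultaneous-move threshold of $1/2$. With seven or more, she makes it fragile at some states above that threshold. From fifteen followers on, the exact boundary is $\tau_n$.

We have not determined the boundary for $2\le n\le14$, or whether full effort is robust at $\tau_n$ itself. It would also be useful to know which restrictions on signals guarantee that visibility helps.

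## Appendix A: Proofs

### Proof of Lemma 1

Let $u=t+1/(2n)$, and let $\varphi$ be the fractional part of $nt$. Summing arithmetic progressions gives
$$
2nA=n^2u^2-(\varphi-\tfrac12)^2,\qquad 2nB=n^2(1-u)^2-(\varphi-\tfrac12)^2 .
$$
Hence
$$
\frac2n(tA-B)=tu^2-(1-u)^2+\frac{(1-t)(\varphi-\frac12)^2}{n^2}. \tag{A.1}
$$
Next write $2G=2nt-n+1=i+f$, with $i$ an integer and $f\in[0,1)$. For $t<(n-1)/n$ we have $i<nt$, and
$$
G-\sum_{r<i}\Big(t-\frac rn\Big)=\frac{(n-i)f}{2n},\qquad t-\frac in=\frac{n-1-i+f}{2n}.
$$
The ratio of these two numbers lies in $[0,1)$ and equals $\rho-i$. Therefore
$$
\rho=2nt-n+1+\frac{f(1-f)}{n-1-i+f}. \tag{A.2}
$$
In particular, $\rho$ is continuous in $t$ and equals $1$ at $t=1/2$.

*Part (a).* The right side of (A.1) is positive at $\tau_\infty$, and it converges uniformly to the strictly increasing function $t^3-(1-t)^2$. This proves the first two claims. At $t=1/2$ it equals $(6n-n^2-1+\mathbf 1\{n\text{ even}\})/(8n^2)$, which is negative exactly when $n\ge7$.

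*Part (b).* At $t=1/2$, condition (3) reads $B(1-1/n)>1/2$. There $B\ge(n-2)/8$, and $(n-2)(n-1)>4n$ for $n\ge7$. Continuity gives the claim.

*Part (c).* Let $n\ge15$. At $t=0.542$ we have $u<0.57534$, so $tu^2-(1-u)^2<-0.0009$. The last term of (A.1) is below $0.0006$. Thus $0.542<\tau_n<0.57$, while $(n+1)/(2n)\le8/15<0.542$.

Write $\tau=\tau_n$ and let $(n-1)/(2n)<t<\tau$. In (A.2), $n-1-i\ge0.86n-2>10$, so
$$
1-\frac\rho n\ge2-2\tau-\frac{1.025}n .
$$
The ratio $G/B$ is strictly increasing in $t$ and equals $(1-\tau)/\tau$ at $\tau$. It therefore suffices to show that $3-2\tau-1/\tau\ge1.025/n$. The left side is increasing on $[0.542,0.57]$ and exceeds $0.070$ there. The right side is below $0.069$. ∎

### Proof of Proposition 1

Let $Y=(t-\theta)^+$.

*Part (a).* We mark types one at a time. At any stage, let $m$ be the random number of followers whose types are marked, and let $U$ be the event that the leader's type is unmarked. An unmarked leader type $z$ may be marked if
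$$
\mathbb E\big[\mathbf 1_z(\theta-m/n)\big]<0. \tag{A.3}
$$
An unmarked type $x$ of a follower may be marked if
$$
\mathbb E\Big[\mathbf 1_x\big(\mathbf 1_U(\theta-m/n)-\mathbf 1_{U^c}(m/n-\theta)^+\big)\Big]<0. \tag{A.4}
$$
Stop when no further type may be marked.

*Step 1: There is a sequential equilibrium in which unmarked leader types work, and unmarked follower types work after seeing effort.* Fix $\xi\in(0,1/2)$ and restrict the game as follows. Unmarked leader types work with probability $1-\xi$. Marked leader types choose a probability in $[\xi,1-\xi]$. Unmarked follower types work after seeing effort. All other choices are free. The restricted game has an equilibrium by Nash's theorem.

After the leader works, at most $m$ followers shirk. Since (A.3) fails, working is a best response for each unmarked leader type. For an unmarked follower type, the ex ante gain from working after effort is at least $1-\xi$ times the left side of (A.4), and so is nonnegative.

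Every follower type sees both leader actions with positive probability. Let $\xi\to0$ along a subsequence on which strategies and Bayesian beliefs over type profiles converge. The limit is a sequential equilibrium with the stated property.

*Step 2: Marked types are rare.* For a given realization, let $M$ be the final number of marked followers, and let $\Lambda$ be the event that the leader is eventually marked. Let $J$ count the followers marked before her, with $J=M$ outside $\Lambda$. Sum (A.4) over all marked follower types, each at the stage when it was marked:
$$
\mathbb E\Big[\sum_{r<J}\Big(\theta-\frac rn\Big)-\sum_{J\le r<M}\Big(\frac rn-\theta\Big)^+\Big]\le0 .
$$
Replacing $\theta$ by $t$ raises each of the at most $n$ terms by at most $Y$. The bracket then becomes
$$
\sum_{r<J}\Big(t-\frac rn\Big)^+-\sum_{r<M}\Big(\frac rn-t\Big)^+\ \ge\ \frac{JA-MB}{n}.
$$
The inequality holds because the summands of $A$ are nonincreasing and those of $B$ are nondecreasing. Thus $\mathbb E[(JA-MB)/n]\le n\,\mathbb EY$.

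Summing (A.3) gives $\mathbb E[\mathbf 1_\Lambda(t-J/n)]\le\mathbb EY$. Multiply this by $A\le n$ and add:
$$
\mathbb E\Big[\mathbf 1_{\Lambda^c}(A-B)\frac Mn+\mathbf 1_\Lambda\Big(tA-\frac MnB\Big)\Big]\le2n\,\mathbb EY .
$$
The integrand is nonnegative, and it is at least $(tA-B)/n$ whenever some player is marked. When nobody is marked, everyone works. This proves (a).

*Part (b).* Let $m$ count all marked players, and mark any player's type by rule (A.3). As in Step 1, there is an equilibrium in which unmarked types work. If $M\le n+1$ is the final number of marked players, summation gives
$$
(n+1)\,\mathbb EY\ge\mathbb E\sum_{r<M}\Big(t-\frac rn\Big)\ge\Big(t-\frac12\Big)\mathbb EM. \qquad ∎
$$

### Proof of Proposition 2

Let $p=\lfloor nt\rfloor+1\le n-1$ be the first position with $p/n>t$, and put
$$
\delta=\min\{g,(p-nt)/2\}.
$$
Fix an integer $D$ with $D(gB-tG)>n$. We will choose a large integer $T$, and then a large integer $K$.

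**Step 1: Events and scores.** We describe an information structure by a list of *events*. Each event has a weight, a state, a leader type and $n$ *labels*. Nature draws an event with probability proportional to its weight and deals its labels to the followers in uniformly random order. The leader sees only her type, and each follower sees only his label. Labels within an event are distinct, except for a dummy label $\circ$.

Given a strategy profile, let $a(z)$ be the probability that leader type $z$ works. Let $e_x$ be the probability that a follower with label $x$ works after seeing effort, averaged over the $n$ followers. We say that $x$ *works* if $e_x=1$ and *shirks* if $e_x=0$. From any one follower's viewpoint, another label $y$ in a given event works with probability at most $\frac n{n-1}e_y\le2e_y$, and with probability one if $e_y=1$.

The *score* of a leader type is the sum, over her events, of the weight times her expected payoff from working. The score of a follower with label $x\ne\circ$ is the sum, over events containing $x$, of
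$$
\text{weight}\times a(\text{the event's leader type})\times\text{his expected payoff from working after effort}.
$$
Scores are positive multiples of ex ante gains. In any equilibrium, a positive score therefore implies working and a negative score implies shirking. All bounds below hold whichever follower holds the label.

**Step 2: Main events.** These have state $t$. The *main leader types* are the pairs $z=(b,d)$ with $1\le b\le T$ and $1\le d\le D$. There are three kinds of *ordinary* labels. *Core* labels are integers and are shared across leader types. *Switch* labels $\mathsf s(z,v)$ and *filler* labels $\mathsf f(z,v)$ belong to a single $z$. Type $z=(b,d)$ has the following events, of total weight one.

| Event | Weight | Label in position $r=0,\dots,n-1$ |
|---|---|---|
| One team event | $g$ | core label $b+rd$ |
| A switch event for each $v\in\{1,\dots,K\}$ and each value $i$ of $R$ | $\frac tK\Pr(R=i)$ | core label $b-n+r$ if $r<i$, and $\mathsf s(z,v+r)$ if $r\ge i$ |
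| A filler event for each $v\in\{1,\dots,K\}$ | $\frac{1-t-g}K$ | $\mathsf f(z,v+r)$ |

A core label $k$ is *interior* if $(n-1)D<k\le T-n$. A switch or filler label is interior if its index lies in $[n,K]$. All other ordinary labels are *boundary* labels. For each position $r$:

- an interior core label occupies $r$ in exactly one team event for each $d$, and in switch events of total weight $Dt\beta_r$;
- an interior switch label occupies $r$ with total weight $t(1-\beta_r)/K$;
- an interior filler label occupies $r$ with weight $(1-t-g)/K$.

Set $c_x=1/K^2$ for interior labels, $c_x=nD$ for boundary core labels, and $c_x=n/K$ for the other boundary labels. Payoffs in main events have absolute value below one. So for a boundary label, $c_x$ exceeds the absolute contribution of all main events to its score.

**Step 3: Auxiliary events.** We use the dummy label $\circ$ and two further leader types, $\top$ and $\bot$. Step 4 ensures that $\circ$ and $\top$ work and that $\bot$ shirks. In an auxiliary event, every label not mentioned is $\circ$. An event with state $0$ is shorthand for two events of half its weight, with states $2$ and $-2$.

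*Constant bonuses.* To add $\gamma$ to the score of a label $x$, use an event of weight $|\gamma|/2$ with state $2\operatorname{sign}\gamma$, leader type $\top$ and label $x$. To add $\gamma$ to the score of a leader type, use the same weight and state with that type and only dummy labels.

*Gates.* Let $S=\sum_x\alpha_xe_x$ be a sum over ordinary labels, with $\alpha_x\ge0$. Let coefficients $\gamma_x$ be given, with $\Gamma=\sum_x|\gamma_x|>0$. We build a new leader type $\lambda$, called a *gate*, that adds $a(\lambda)\gamma_x$ to the score of each $x$ and satisfies, in every equilibrium,
$$
S=0\ \Rightarrow\ a(\lambda)=0,\qquad S\ge\delta\ \Rightarrow\ a(\lambda)=1. \tag{A.5}
$$
Put $W=5n\Gamma/\delta$, and give $\lambda$:

- for each $x$, an event of weight $|\gamma_x|/2$ with state $2\operatorname{sign}\gamma_x$ and label $x$;
- for each $x$, an event of weight $W\alpha_x$ with state $0$ and label $x$;
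- the constant bonus $W(\sum_x\alpha_x-\delta/2)/n$.

The first group adds $a(\lambda)\gamma_x$ to the score of $x$, and adds at most $2\Gamma$ in absolute value to the score of $\lambda$. The second group adds nothing to the score of any ordinary label. Together with the bonus, it adds $W(S-\delta/2)/n$ to the score of $\lambda$. Since $W\delta/(2n)>2\Gamma$, (A.5) follows.

**Step 4: The two information structures.** Give each main leader type the bonus $-t/(2nK)$. Give each core label $x$ the bonus $-c_x$, and each filler label $x$ the bonus $c_x$.

For each $z=(b,d)$, introduce a gate $\lambda_z$ for the sum
$$
S_z=\sum_{\text{core }k<b+pd}e_k .
$$
In the second structure only, also introduce a gate $\mu_z$ for the sum
$$
S'_z=\sum_{\text{core }k}e_k+\frac1K\sum_{z'=(b',d'):\ b'>b}\ \sum_v e_{\mathsf s(z',v)} .
$$
Choose constant bonuses and gate coefficients so that each switch label $x$ of $z$ receives $\sigma_zc_x$ in total, where
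$$
\sigma_z=\begin{cases}1-2a(\lambda_z)&\text{in the first structure,}\\[2pt] -1-2a(\lambda_z)+2a(\mu_z)&\text{in the second.}\end{cases} \tag{A.6}
$$
All other gate coefficients are zero.

Three additions complete the construction.

1. For each ordinary label $x$, let $w_x$ be the total weight of the auxiliary events so far that contain it. Add an event of weight $5w_x$ with state $2$, leader type $\bot$ and label $x$. These events matter only for Proposition 3.
2. Add an event with state $-2$, leader type $\bot$ and only dummy labels, with twice the total weight added in item 1. Then $\bot$ strictly prefers to shirk, so item 1 contributes nothing to follower scores in the visible game.
3. Add an event with state $2$, leader type $\top$ and only dummy labels, with four times the total weight of all other auxiliary events. Working pays at least $1$ in this event and at least $-3$ in any other. Hence $\top$ works, and then so does $\circ$.

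The main events have total weight $TD$. There are at most $4nD$ boundary core labels, and their bonuses have total weight at most $2n^2D^2$.

For fixed $T$ and $D$, all other bonuses and gates have total weight $O(1/K)$. Indeed, the numbers $c_x$ along any one switch or filler chain sum to at most $(2n^2+1)/K$, and $\sum_x\alpha_x$ stays bounded in $K$ for every gate. Items 1–3 multiply the auxiliary weight by at most an absolute constant.

Taking $T$ large and then $K$ large, the auxiliary events therefore have probability at most $\varepsilon$. Since $g<t(1-\rho/n)$, we may also require
$$
t-g-\frac{t\rho}n-\frac t{2nK}>0. \tag{A.7}
$$

From now on, fix any equilibrium of the visible game under either structure.

**Step 5: The switch controls the leader.** We claim that, for each main type $z=(b,d)$:

(i) if $\sigma_z\ge1$, then $a(z)=1$;

(ii) if $\sigma_z\le-1$ and all core labels below $b$ shirk, then all switch labels of $z$ shirk and $a(z)=0$.

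First, all filler labels work. Boundary ones do so because of their bonus. Take an interior one, $x$, and suppose that those with higher index work. In position $r$, at most $r$ others shirk. Its score is thus at least $a(z)(1-t-g)G/K+c_x>0$. Downward induction applies.

For (i), boundary switch labels work. If the switch labels above an interior switch label $x$ work, then by (2) its score is at least
$$
a(z)\frac tK\sum_r(1-\beta_r)\Big(t-\frac rn\Big)+c_x=c_x>0 .
$$
So all switch labels of $z$ work. Only core labels can shirk in her events, and her score is at least the left side of (A.7).

For (ii), boundary switch labels shirk. If the switch labels below an interior switch label $x$ shirk, then in position $r$ at least $r$ others shirk. By (2), its score is at most $-c_x<0$. So everyone shirks in the switch events of $z$, which have weight $t$. Her score is at most $t-t-t/(2nK)<0$.

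**Step 6: Every core label shirks.** Suppose not, and let $k$ be the smallest core label with $e_k>0$. Boundary core labels shirk because of their bonus, so $k$ is interior. We show that its score is negative, which is a contradiction.

*Case 1: We are in the second structure, and $a(\mu_z)<1$ for some $z=(b,d)$ whose team event contains $k$.*

By (A.5), $S'_z<\delta$. In every team event containing $k$, the payoff from working is then at most $t-(n-1-2\delta)/n\le0$.

Any type $z'=(b',d')$ whose switch events contain $k$ has $b'>k\ge b$. Her team and switch events have total weight $g+t$. Among them, each core label appears with weight at most $1$, and each switch label with weight at most $n/K$. Her score is therefore at most
$$
t-(g+t)+S'_z<\delta-g\le0 .
$$
So $a(z')=0$, and switch events contribute nothing to the score of $k$. That score is at most $-c_k<0$.

*Case 2: Otherwise.*

By (A.6), $\sigma_z=1-2a(\lambda_z)$ for every $z$ whose team event contains $k$.

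In any main event in which $k$ has position $r$, the lower positions hold smaller core labels, which shirk. His payoff from working is thus at most $t-r/n$. In switch events this bound is positive by (2). Whatever their leader types do, these events contribute at most
$$
Dt\sum_r\beta_r\Big(t-\frac rn\Big)=DtG .
$$

Consider a team event of $z=(b,d)$ in which $k=b+rd$ has position $r\ge p$. Then $b+pd\le k$, so $S_z=0$ and $\sigma_z=1$. Step 5(i) gives $a(z)=1$. These events contribute at most $-DgB$ in total.

It remains to treat team events with $r<p$. Let $k^*$ be the smallest core label with $\sum_{\text{core }j\le k^*}e_j\ge\delta$, and put $k^*=\infty$ if there is none. There are three possibilities.

- If $b+pd>k^*$, then $S_z\ge\delta$ and $\sigma_z=-1$. Since $b\le k$, Step 5(ii) gives $a(z)=0$. The event contributes zero.
- If $b+pd<k^*$, the values $e_j$ of the labels in positions $0,\dots,p$ sum to less than $\delta$. The payoff from working is at most $t-(p-2\delta)/n\le0$.
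- If $b+pd=k^*$, then $k+(p-r)d=k^*$, which holds for at most one $d$ for each $r$. There are at most $n$ such events, and each contributes less than one.

The score of $k$ is therefore at most $D(tG-gB)+n<0$.

**Step 7: Equilibrium outcomes.** In the first structure, Step 6 gives $S_z=0$ and $\sigma_z=1$ for every $z$. All main leader types work by Step 5(i), and no follower joins them in a team event. This proves (a).

In the second structure, use downward induction on $b$. Suppose that the switch labels of all types $(b',d')$ with $b'>b$ shirk, which is vacuous for $b=T$. For $z=(b,d)$, Step 6 then gives $S'_z=0$, so $a(\mu_z)=0$ and $\sigma_z\le-1$. By Step 5(ii), the switch labels of $z$ shirk and $a(z)=0$. Thus all main leader types shirk, which proves (b).

**Step 8: Low states.** Let $0<t\le(n-1)/(2n)$, so that $G\le0$. Use one main leader type $z$ with only $K$ filler events, each of weight $1/K$. Give each label $x$ the bonus $-c_x$, and add item 3 of Step 4. The auxiliary weight is $O(1/K)$.

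Boundary labels shirk. An interior label whose predecessors shirk has score at most $a(z)G/K-c_x<0$. Hence all these labels shirk, and the score of $z$ is $t-1<0$. ∎

### Proof of Proposition 3

Use the structures above. The assumption on $t$ says that $G\ge1$. In the hidden game, define scores without the factor $a(\cdot)$, and count the leader among the possible shirkers. Each deduction below is a deletion of strictly dominated actions.

Working is dominant for $\top$ and $\circ$. Hence each main leader type still has the bonus $-t/(2nK)$. For an ordinary label $x$, the auxiliary events contribute at least $5w_x-3w_x=2w_x$. This is at least $c_x$, because its constant bonus alone has weight $c_x/2$. So all boundary labels work.

An interior filler label $x$ whose successors work has score at least
$$
\frac{1-t-g}K\sum_r\Big(t-\frac{r+1}n\Big)+c_x=\frac{(1-t-g)(G-1)}K+c_x>0 .
$$
Thus all filler labels work.

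Next suppose that all labels in the team event of $z$ work. The boundary label $\mathsf s(z,K+n-1)$ works, and it appears with weight $t/K$ because $R\le n-1$. So the score of $z$ is at least
$$
t-t+\frac t{nK}-\frac t{2nK}>0,
$$
and she works. The downward induction of Step 5(i) then shows that all her switch labels work.

Finally, let $k$ be an interior core label, and suppose that all higher core labels work. Every type $(b,d)$ whose switch events contain $k$ has $b>k$. By the previous paragraph, she and her switch labels work. The score of $k$ is therefore at least
$$
Dg(G-1)+DtG+c_k>0 .
$$
By downward induction all core labels work. Hence everyone works in every main event. ∎

### Proof of Proposition 4

Partition $[-3,3]$ into finitely many intervals of length at most $\varepsilon$, with $0$, $(n+1)/(2n)$ and $\tau_n$ among the endpoints. For each interval $I$ between $0$ and $\tau_n$, take the structure of Proposition 2(b) at the midpoint $t$ of $I$, with a small parameter $\varepsilon'$. It exists by Lemma 1(c). It satisfies Proposition 3 when $I$ lies above $(n+1)/(2n)$.

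Let the states in $I$ generate the main events of this structure in the prescribed proportions, independently of their location in $I$. Its auxiliary events require total probability at most $\Pr(I)\varepsilon'/(1-\varepsilon')$. Generate those with state $2$ by diverting a constant fraction of the states in $[1,3]$, and those with state $-2$ likewise from $[-3,-1]$. For small $\varepsilon'$, this is feasible for all $I$ at once.

In all these events, each player is told $s=t$ and his or her signal from the structure. In every remaining case, players are told only the midpoint $s$ of the interval containing $\theta$. Then $\mathbb E|\theta-s|\le\varepsilon/2+O(\varepsilon')$, which gives (a).

Payoffs are affine in $\theta$, and each event has the prescribed conditional mean. Conditionally on $s\in(0,\tau_n)$, the game is therefore the one already analyzed. Conditionally on $s<0$, shirking is dominant for the leader. Parts (b) and (c) follow from Propositions 2(b) and 3 once $\varepsilon'$ is small enough. ∎
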